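\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\intercal}

\title{Complete Interlacing for Random Tournament Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $D$ be a uniformly random $N\times N$ tournament matrix and let $M=i(D-D^\T)$. Sosoe and Smilansky showed that, with probability tending to one, a fixed number of consecutive bulk eigenvalues of $M$ interlace with imaginary parts of eigenvalues of $2D+I$. We prove that, once the Perron root is set aside, this holds for the two entire spectra. The probability of failure depends on parity: it is $(2/\pi+o(1))N^{-1/2}$ for odd $N$ and $N^{-1+o(1)}$ for even $N$.
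\end{abstract}

\section{Introduction}
This paper determines how often the spectrum of a random tournament interlaces with that of its anti-symmetric part. A \emph{tournament matrix} is an $N\times N$ matrix $D$ of zeros and ones with $D+D^\T=\one\one^\T-I$, where $\one=(1,\dots,1)^\T$. Throughout, $D$ is uniformly distributed. Then $K=D-D^\T$ has independent uniform signs above the diagonal, and
\[2D+I=K+\one\one^\T .\]
The matrix $M=iK$ is Hermitian. We put $n=\lfloor N/2\rfloor$ and write its eigenvalues as $\lambda_{-n}\le\dots\le\lambda_n$, where $\lambda_{-j}=-\lambda_j$ and the index $0$ is used only for odd $N$. The $N-1$ open intervals between consecutive eigenvalues are the \emph{gaps} of $M$.

Since $2D+I$ has non-negative entries, its spectral radius $s_*$ is an eigenvalue, the Perron root. We call the other $N-1$ eigenvalues, counted with multiplicity, \emph{non-Perron}. A gap is \emph{regular} if it contains the imaginary part of exactly one non-Perron eigenvalue. \emph{Complete interlacing} means that all $N-1$ gaps are regular.

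The main result of P. Sosoe and U. Smilansky \cite[Theorem 2]{SS} concerns a fixed number of consecutive gaps whose indices lie in $[\alpha n,(1-\alpha)n]$, for fixed $\alpha>0$. With probability $1-o(1)$, each of them contains $\Im s$ for some eigenvalue $s$ of $2D+I$ with $\Re s=O(N^{-1+\epsilon})$. They also show that $s_*/N\to1$ for odd $N$. No rate is given, and the edges and the center of the spectrum are excluded.

Our first, preliminary, result locates all the real parts at once.

\begin{theorem}\label{thm1}
Fix $\epsilon,A>0$. For large $N$, with probability at least $1-N^{-A}$, we have $|s_*-(N-1)|\le N^{-1/2+\epsilon}$, and every non-Perron eigenvalue $s$ of $2D+I$ satisfies $0<\Re s\le N^{-1+\epsilon}$.
\end{theorem}

The trace of $2D+I$ is $N$, so these real parts sum to $1+o(1)$ and the exponent $-1$ is optimal. The main result is the following.

\begin{theorem}\label{thm2}
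Let $p_N$ be the probability that complete interlacing fails for a uniformly random tournament of size $N$.
\begin{enumerate}
\item Fix $\epsilon>0$ and $0<\alpha<1/2$, and let $N$ be large. With probability at least $1-N^{-1+\epsilon}$, all gaps that do not have $0$ as an endpoint are regular. For each $k\in[\alpha n,(1-\alpha)n]$, the gap $(\lambda_k,\lambda_{k+1})$ is regular with probability at least $1-N^{-2+\epsilon}$.
\item As $N\to\infty$ through odd integers,
\[p_N=\frac{2+o(1)}{\pi\sqrt N}.\]
The probability that $D$ has more than one real eigenvalue has the same asymptotics.
\item As $N\to\infty$ through even integers, $p_N=N^{-1+o(1)}$.
\end{enumerate}
\end{theorem}

Part (3) includes both an upper and a lower bound, but we do not determine a leading constant in that case. The proof of \cite[Theorem 2 (1)]{SS}, in its arXiv version, asserts in passing that the real eigenvalue is unique for odd $N$. Part (2) measures the exceptions to this assertion. The statement of that theorem is not affected.

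Among other works on non-Hermitian perturbations of low rank, exact eigenvalue laws in Gaussian models were found by Y.V. Fyodorov and B.A. Khoruzhenko \cite{FK} and by R. Kozhan \cite{Ko}. For Wigner matrices, S. O'Rourke and P.M. Wood \cite{OW} and G. Dubach and L. Erd\H{o}s \cite{DE} confine the non-outlying eigenvalues to a strip, of width $N^{-1/2+\epsilon}$ in our normalization. This is wider than a typical gap, and these results do not decide interlacing. Linear statistics of random tournaments were studied by C.H. Joyner and U. Smilansky \cite{JS}. The expansion of $s_*$ in Theorem \ref{thm1} is of the classical kind found in \cite{FuKo}. We know of no earlier improvement of the interlacing theorem of \cite{SS}.

We start from the same perturbation equation as \cite{SS}, and follow the eigenvalues as the strength of the perturbation varies, as in \cite{DE}. At infinite strength, interlacing is automatic. To lose it at $\lambda_k$, a linear form and a quadratic form in independent signs must both be very small. In the bulk, each condition costs a factor of about $N^{-1}$. At $\lambda_0=0$ the linear form is real and the quadratic form vanishes by symmetry, which explains the role of parity. The local semicircle law is the only result of random matrix theory that we use without proof.

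Several of our tools are adapted from elsewhere. Conjugation by random signs is a familiar device in controllability problems; see \cite{OT}. Lemma \ref{lem:arith} follows the least common denominator method of M. Rudelson and R. Vershynin \cite{RV}, with a block decomposition as in \cite{V}. The passage from eigenvectors of minors to gaps comes from \cite{TV,NTV}, and simplicity of the spectrum of $M$ is also contained in \cite[Theorem 5.1]{TV}. For the decoupling and Taylor expansion of characteristic functions in Section \ref{sec:quad}, compare \cite{BG,Be,KS,KSSS}.

\subsection{Organization of the paper}
Section \ref{sec:model} sets up the model and states the estimates we need. Assuming these, we prove Theorem \ref{thm1} in Section \ref{sec:thm1}, and the three parts of Theorem \ref{thm2} in Sections \ref{sec:upper}, \ref{sec:odd} and \ref{sec:even}. The estimates themselves are proved in Sections \ref{sec:arith}, \ref{sec:quad} and \ref{sec:chi}, which do not depend on Sections \ref{sec:thm1}--\ref{sec:even}.

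\section{The model with a random sign vector}\label{sec:model}
Fix an arbitrarily small $\epsilon\in(0,10^{-4}]$, put
\[L=N^{\epsilon},\]
and take $N$ large. Constants $c,C>0$ may depend on fixed parameters. A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $|x|$ for the Euclidean norm and $\|x\|_\pi$ for the Euclidean distance from $x\in\RR^m$ to $\pi\ZZ^m$. Note that
\begin{equation}\label{eq:cos}
\prod_a|\cos x_a|\le e^{-\|x\|_\pi^2/2}.
\end{equation}

We use two standard inequalities. Esseen's inequality says that a finite positive measure $\nu$ on $\RR^d$ gives each ball of radius $r$ mass at most $C_dr^d\int_{|\theta|\le1/r}|\hat\nu(\theta)|\,\mathrm d\theta$. Hypercontractivity says that a polynomial $q$ of degree at most two in independent signs or Gaussians satisfies $\|q\|_{L^m}\le C_m\|q\|_{L^2}$. In particular, $|q|\le N^{\delta}\|q\|_{L^2}$ w.o.p.\ for each $\delta>0$.

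\subsection{The perturbation equation}
Let $\xi$ be uniform on $\{\pm1\}^N$ and independent of $K$, and let $\Xi=\operatorname{diag}(\xi)$. The matrix $\Xi K\Xi$ has the same law and the same spectrum as $K$, and $\Xi K\Xi+\one\one^\T=\Xi(K+\xi\xi^\T)\Xi$. We may therefore replace $2D+I$ by $K+\xi\xi^\T$. We write $\PP_\xi,\EE_\xi$ for probability and expectation given $K$, and $\PP_G,\EE_G$ for the same with $\xi$ replaced by a standard Gaussian vector.

Let $v_j$ be orthonormal eigenvectors of $M$, and define
\[w_j=|\langle v_j,\xi\rangle|^2,\qquad m(z)=\xi^\T(M-z)^{-1}\xi=\sum_j\frac{w_j}{\lambda_j-z}.\]
Then
\begin{equation}\label{eq:det}
\det(z-M-i\xi\xi^\T)=i\det(z-M)\,(m(z)-i).
\end{equation}
The spectrum of $K+\xi\xi^\T$ is invariant under conjugation. Hence the zeros of \eqref{eq:det} are the numbers $z=\Im s+i\Re s$, where $s$ runs over that spectrum.

A \emph{$d$-frame} is a real $N\times d$ matrix with orthonormal columns. A unit eigenvector $u$ of $M$ with non-zero eigenvalue is orthogonal to $\bar u$, so $\sqrt2(\Re u,\Im u)$ is a $2$-frame. When the spectrum is simple, we take $v_{-j}=\bar v_j$ and put $V_j=\sqrt2(\Re v_j,\Im v_j)$ for $j>0$ and $V_0=v_0$. Under $\PP_G$, the vectors $V_j^\T\xi$, $j\ge0$, are independent standard Gaussians. Thus the weights $w_j=w_{-j}$, $j>0$, are independent exponential variables of mean one.

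\subsection{Estimates on gaps and inner products}
Let $\rho_{sc}(x)=(2\pi)^{-1}\sqrt{(4-x^2)_+}$. The following standard consequences of the local semicircle law come from \cite[Theorem 2.3 and Section 7]{EKYY}. That paper places no condition on the real parts of the entries. It applies to $M/\sqrt{N-1}$, whose matrix of variances is doubly stochastic with all non-trivial eigenvalues equal to $-1/(N-1)$.

\begin{proposition}\label{prop:sc}
W.o.p., $\|M\|\le3\sqrt N$, every unit eigenvector $v$ of $M$ has $\|v\|_\infty\le LN^{-1/2}$, and every interval $I$ satisfies
\begin{equation}\label{eq:count}
\Big|\#\{j:\lambda_j/\sqrt N\in I\}-N\int_I\rho_{sc}\Big|\le L.
\end{equation}
\end{proposition}

The next two statements are proved in Section \ref{sec:arith}.

\begin{lemma}[No arithmetic structure]\label{lem:arith}
Fix $A\ge1$. W.o.p., $K$ has the following property. Let $V$ be any $d$-frame, $d\le4$, whose rows have norm at most $N^{-9/20}$. Suppose that $KV=V\Lambda+\zeta b^\T$ for a real $d\times d$ matrix $\Lambda$ and vectors $\zeta\in\{0,\pm1\}^N$, $b\in\RR^d$ with $|\zeta||b|\le\sqrt N$. Then
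\[\|V\theta\|_\pi\ge\min(|\theta|,N^{1/20})\qquad\text{for all }\theta\in\RR^d,\ |\theta|\le N^A.\]
\end{lemma}

\begin{proposition}[Small gaps]\label{prop:gap}
W.o.p., $M$ has simple spectrum and all $w_j$ are positive. For each index $0\le k<n$ and each $t\ge N^{-1/2}$,
\[\PP\big(\sqrt N(\lambda_{k+1}-\lambda_k)\le t\big)\le Ct^2\log N.\]
\end{proposition}

Let $\Omega$ be the set of $K$ that have simple spectrum and satisfy the conclusions of Proposition \ref{prop:sc} and of Lemma \ref{lem:arith} with $A=3$. Then $K\in\Omega$ w.o.p. All conditional estimates below are uniform over $K\in\Omega$.

We also record an elementary bound. Let $0<p\le2$, and let $\zeta$ have independent entries equal to $1$ and to $-1$ with probability $p/4$ each, and to $0$ otherwise. The case $p=2$ is $\xi$. If the rows of a fixed $d$-frame $V$ have norm at most $r$, then the characteristic function of $V^\T\zeta$ has modulus at most $e^{-cp|\theta|^2}$ for $|\theta|\le1/r$. By Esseen's inequality,
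\begin{equation}\label{eq:ball}
\PP(|V^\T\zeta|\le r)\le C_d(r/\sqrt p)^d.
\end{equation}

\subsection{Estimates for quadratic forms}
For $K\in\Omega$ and an index $k\ge0$, put
\[\delta_j=\sqrt N(\lambda_j-\lambda_k),\qquad \beta_k=1+\max_{j\ne k}|\delta_j|^{-1},\qquad \ell_k=\Big(\frac N{n+1-k}\Big)^{1/3}.\]
For $1\le r\le4$, define
\[Q_r=\sum_{j\ne\pm k}\frac{w_j}{\delta_j^r}=\xi^\T R_r\xi,\qquad R_r=\sum_{j\ne\pm k}\frac{\delta_j^{-r}+\delta_{-j}^{-r}}2\,v_jv_j^*.\]
The matrices $R_r$ are real and symmetric. We suppress the dependence of $\delta_j,Q_r,R_r$ on $k$, and write $\mathcal M=[n/3,2n/3]\cap\ZZ$.

By Proposition \ref{prop:gap}, for $k=0$ or $2\le k<n$,
\begin{equation}\label{eq:beta}
\PP(\Omega,\ \beta_k\ge t)\le Ct^{-2}\log N,\qquad 1\le t\le\sqrt N.
\end{equation}
By \eqref{eq:count}, a unit interval contains at most $2L$ of the $\delta_j$. Hence
\begin{equation}\label{eq:entries}
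\sum_{j\ne k}|\delta_j|^{-r}\le L^2\beta_k^r,\qquad \max_{a,b}|(R_r)_{ab}|\le L^4\beta_k^r/N.
\end{equation}

Fix $d\ge1$. The \emph{neighbors} of $k$ are $1,\dots,d$ if $k=0$, and $k-d,\dots,k-1$ if $L^2\le k\le n-L^2$. By \eqref{eq:count}, $\rho_{sc}\ge c/\ell_k$ between the corresponding normalized eigenvalues, and so
\begin{equation}\label{eq:nbr}
|\delta_j|\le CL\ell_k\qquad\text{for each neighbor }j.
\end{equation}
Let $U$ be the $2d$-frame formed by the $V_j$ of the neighbors. If $k\in\{0\}\cup\mathcal M$, then $Q_2\ge cL^{-2}|U^\T\xi|^2$, and \eqref{eq:ball} gives $\PP_\xi(|U^\T\xi|\le1/L)\le CL^{-2d}$. Here $d$ is arbitrary. Also $\max_jw_j\le L$ w.o.p. The same bounds hold for Gaussian $\xi$. Thus for $k\in\{0\}\cup\mathcal M$, w.o.p.\ under both $\PP_\xi$ and $\PP_G$,
\begin{equation}\label{eq:Qsize}
Q_2\ge L^{-5},\qquad\text{and, if }\beta_k\le L,\quad \sum_{j\ne k}w_j|\delta_j|^{-r}\le L^{r+3}.
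\end{equation}

The two key estimates are proved in Section \ref{sec:quad}.

\begin{proposition}[Joint small ball bound]\label{prop:joint}
Let $K\in\Omega$ and $L^2\le k\le n-L^2$. If $\mathcal S$ is a set of one or two positive indices, then
\[\PP_\xi\Big(\max_{j\in\mathcal S}w_j\le\frac{L^3}N,\ |Q_1|\le\frac{2L^3\beta_k}N\Big)\le C\Big(\frac{L^4}N\Big)^{|\mathcal S|}\min\Big(1,\frac{L^{22}\ell_k^2\beta_k^2}N\Big).\]
\end{proposition}

\begin{proposition}[Local Gaussian comparison]\label{prop:local}
Let $K\in\Omega$, $k\in\{0\}\cup\mathcal M$ and $\beta_k\le L$. Put
\[
\begin{aligned}
Y&=(\sqrt NV_0^\T\xi,\ Q_2),&\Theta&=\sqrt N&&\text{if }k=0,\\
Y&=(\sqrt NV_k^\T\xi,\ NQ_1,\ Q_3),&\Theta&=N^2&&\text{if }k\in\mathcal M.
\end{aligned}
\]
Let $\Phi$ be smooth and supported in $\{|y|\le L^{20}\}$, with $\|\partial^\gamma\Phi\|_\infty\le C_\gamma L^{20|\gamma|}$ for all multi-indices $\gamma$. Then
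\[|\EE_\xi\Phi(Y)-\EE_G\Phi(Y)|\le N^{-1/4}/\Theta.\]
\end{proposition}

The constant $2/\pi$ comes from the next lemma, proved in Section \ref{sec:chi}. Let $K^+$ be the Moore--Penrose inverse of $K$, so that $Q_2=|K^+\xi|^2/N$ when $k=0$.

\begin{lemma}\label{lem:chi}
Let $N$ be odd, and let $X$ be a standard Gaussian vector independent of $K$. Then $T_N=\min(N,N/|K^+X|^2)$ converges in law, and with all moments, to a $\chi^2$ variable with three degrees of freedom. In particular, $\EE\sqrt{T_N}\to2\sqrt{2/\pi}$.
\end{lemma}

\section{Proof of Theorem \ref{thm1}}\label{sec:thm1}
We study the equation $m(z)=it$ for all $t\in[0,1]$. It corresponds to the perturbation $t^{-1}\xi\xi^\T$.

\begin{lemma}\label{lem:height}
W.o.p., every $z$ with $|z|\le10\sqrt N$ and $m(z)\in i(0,1]$ satisfies $0<\Im z\le L^3/N$.
\end{lemma}

\begin{proof}
Let $K\in\Omega$ and $\eta=L^2N^{-1/2}$. Consider $z'$ with $|z'|\le11\sqrt N$ and $\Im z'\ge\eta$. Let $m_{sc}$ be the Stieltjes transform of $\rho_{sc}$. Its modulus is bounded above and below on bounded subsets of the upper half-plane. Integration by parts and \eqref{eq:count} give
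\[\EE_\xi m(z')=\operatorname{tr}(M-z')^{-1}=\sqrt N\,m_{sc}(z'/\sqrt N)+O(L/\eta).\]
The variance of $m(z')$ is at most $C\|(M-z')^{-1}\|_{HS}^2\le C\sqrt N/\eta=CN/L^2$. We apply hypercontractivity on a grid of polynomial size and use $|m'|\le N/\eta^2$. This shows that w.o.p.\ $|m(z')|\ge c\sqrt N$ for all such $z'$.

Now let $z$ be as in the statement and $y=\Im z$. Since $\Im m(z)=y\sum_jw_j|\lambda_j-z|^{-2}\in(0,1]$, we have $y>0$ and
\[c\sqrt N-1\le|m(z+i\eta)-m(z)|\le\eta\sum_j\frac{w_j}{|\lambda_j-z|^2}\le\frac\eta y.\]
Thus $y\le CL^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
W.o.p., $K\in\Omega$, all $w_j$ are positive, and the conclusion of Lemma \ref{lem:height} holds. On this event the polynomial
\[P_t(z)=\det(z-M)(m(z)-it)\]
does not vanish at any $\lambda_j$. The polynomial $P_0$ has degree $N-1$ and one zero in each gap, because $m$ increases from $-\infty$ to $+\infty$ across each gap. On the circle $|z|=10\sqrt N$ we have $|m(z)+N/z|\le\frac37N/|z|$, and so $|m(z)|>1$. Therefore $P_t$ has exactly $N-1$ zeros inside this circle for every $t\in[0,1]$.

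For $t=1$, the remaining zero has the largest modulus, so it is $is_*$. Lemma \ref{lem:height} now gives $0<\Re s\le L^3/N$ for every non-Perron $s$. Taking the trace yields $s_*=N+O(L^3)$. The equation $\Im m(is_*)=1$ then reads
\[s_*=\sum_j\frac{w_j}{1+\lambda_j^2/s_*^2}=N-\frac{|K\xi|^2}{s_*^2}+O(1/N).\]
Under $\PP_\xi$, the form $|K\xi|^2$ has mean $N(N-1)$ and variance $O(N^3)$. Hence $s_*=N-1+O(LN^{-1/2})$ w.o.p.
\end{proof}

\section{Proof of Theorem \ref{thm2}, Part (1)}\label{sec:upper}
Define the \emph{crossing event}
\[\mathcal C_k=\{m(\lambda_k+iy)\in i(0,1]\text{ for some }0<y\le L^3/N\}.\]
Since $m(-\bar z)=-\overline{m(z)}$, we have $\mathcal C_{-k}=\mathcal C_k$.

Work on the event used in the preceding proof. Consider a gap $(\lambda_k,\lambda_l)$ for which neither $\mathcal C_k$ nor $\mathcal C_l$ occurs. Then no $P_t$, $0\le t\le1$, vanishes on the boundary of
\[\{|z|<10\sqrt N,\ \lambda_k<\Re z<\lambda_l\}.\]
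By the argument principle, $P_1$ has exactly one zero in this region, as $P_0$ does. So the gap is regular. Since $\epsilon$ is arbitrary, Part (1) follows from the next proposition.

\begin{proposition}\label{prop:cross}
For $L^2\le k\le n-L^2$ we have $\PP(\mathcal C_k)\le L^{27}\ell_k^2N^{-2}$. Moreover, $\PP(\bigcup_{k\ne0}\mathcal C_k)\le L^{28}/N$.
\end{proposition}

\begin{proof}
Let $K\in\Omega$ and $\Delta_j=\lambda_j-\lambda_k$. On $\mathcal C_k$, the imaginary and real parts of $m(\lambda_k+iy)$ satisfy
\[\frac{w_k}y+y\sum_{j\ne k}\frac{w_j}{\Delta_j^2+y^2}\le1,\qquad\sum_{j\ne k}\frac{w_j\Delta_j}{\Delta_j^2+y^2}=0.\]
The first relation gives $w_k\le y\le L^3/N$. The two together give
\[\Big|\sum_{j\ne k}\frac{w_j}{\Delta_j}\Big|=\Big|\sum_{j\ne k}\frac{w_jy^2}{\Delta_j(\Delta_j^2+y^2)}\Big|\le y\max_{j\ne k}|\Delta_j|^{-1}\le y\sqrt N\beta_k.\]
Dividing by $\sqrt N$ and removing the term $j=-k$, we obtain $|Q_1|\le2L^3\beta_k/N$. For $L^2\le k\le n-L^2$, Proposition \ref{prop:joint} therefore yields
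\[\PP_\xi(\mathcal C_k)\le CL^{26}\ell_k^2N^{-2}\min(N,\beta_k^2).\]
By \eqref{eq:beta}, the last factor has expectation $O(\log^2N)$ on $\Omega$. This proves the first bound.

For the second, note that $\sum_{k>0}\ell_k^2\le CN$. There are $O(L^2)$ other positive indices. For each of them, \eqref{eq:ball} gives $\PP_\xi(\mathcal C_k)\le\PP_\xi(w_k\le L^3/N)\le CL^3/N$.
\end{proof}

\section{Proof of Theorem \ref{thm2}, Part (2)}\label{sec:odd}
Let $N$ be odd and $k=0$. By symmetry, $m(iy)=iF(y)$, where
\[F(y)=\frac{w_0}y+y\sum_{j\ne0}\frac{w_j}{\lambda_j^2+y^2}.\]
If $w_0>0$, then $F(0+)=\infty$, so $\mathcal C_0$ occurs exactly when $F(y)=1$ has a solution in $(0,L^3/N]$. By Section \ref{sec:thm1}, outside a negligible event this means that there is a real non-Perron eigenvalue. Its imaginary part $0=\lambda_0$ lies in no gap, and complete interlacing fails. Together with Section \ref{sec:upper}, this gives
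\[p_N=\PP(\mathcal C_0)+O(L^{28}/N).\]
Both assertions will follow once we show that $\sqrt N\,\PP(\mathcal C_0)\to2/\pi$.

On $\mathcal C_0$ we have $w_0\le L^3/N$. By \eqref{eq:ball} and \eqref{eq:beta},
\[\PP(\mathcal C_0,\ \Omega,\ \beta_0>L)\le CL^{3/2}N^{-1/2}\cdot L^{-2}\log N=o(N^{-1/2}).\]
We may thus restrict to $\Omega'=\Omega\cap\{\beta_0\le L\}$. There, for $y\le L^3/N$,
\[F(y)\ge w_0/y+(1-L^8/N)\,yNQ_2.\]
Hence $\mathcal C_0$ implies $4Nw_0Q_2\le1+2L^8/N$. Conversely, suppose that $4Nw_0Q_2\le1$. At $y=1/(2NQ_2)$ we have $F(y)\le w_0/y+yNQ_2\le1$. By \eqref{eq:Qsize} and Lemma \ref{lem:height}, this implies $\mathcal C_0$ outside a negligible event. So, on $\Omega'$ and up to negligible events,
\begin{equation}\label{eq:sandwich}
\{4Nw_0Q_2\le1\}\subset\mathcal C_0\subset\{4Nw_0Q_2\le1+2L^8/N\}.
\end{equation}

Let $\psi\ge0$ be a fixed smooth function of compact support. Let $0\le\chi\le1$ be a smooth cutoff that equals $1$ on $[L^{-5},L^5]$, is supported in $[L^{-5}/2,2L^5]$, and satisfies $|\chi^{(r)}|\le C_rL^{5r}$. Proposition \ref{prop:local} applies to
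\[\Phi(y,q)=\psi(2y\sqrt q)\chi(q).\]
Under $\PP_G$, the variable $V_0^\T\xi$ is standard Gaussian and independent of $Q_2$. Integrating it out gives, uniformly on $\Omega'$,
\[\EE_\xi\Phi(Y)=\frac{(1+o(1))\int\psi}{2\sqrt{2\pi N}}\ \EE_G\big[\chi(Q_2)Q_2^{-1/2}\big]+O(N^{-3/4}).\]
We now average over $K\in\Omega'$. The restriction to $\Omega'$ and the cutoff affect an event of probability $o(1)$, and $\EE T_N$ is bounded. By Cauchy--Schwarz and Lemma \ref{lem:chi}, the averaged Gaussian expectation on the right tends to $2\sqrt{2/\pi}$.

Finally, let $\psi$ approximate the indicator of $[-1,1]$ from above and from below. By \eqref{eq:Qsize} and \eqref{eq:sandwich},
\[\sqrt N\,\PP(\mathcal C_0)\to\frac1{\sqrt{2\pi}}\cdot2\sqrt{\frac2\pi}=\frac2\pi.\]
This proves Part (2).\qed

\section{Proof of Theorem \ref{thm2}, Part (3)}\label{sec:even}
Let $N$ be even. W.o.p.\ the spectrum of $M$ is simple, so $0$ is not an eigenvalue. The upper bound on $p_N$ is thus contained in Part (1).

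For the lower bound, put $\eta=L^{-15}$, and for $k\in\mathcal M$ define
\[\mathcal F_k=\{\eta\le Nw_k\le2\eta,\quad|Q_3|\ge L^{-4},\quad\eta\le\operatorname{sgn}(Q_3)NQ_1\le2\eta\}.\]
For such $k$ we have $\lambda_k\ge c\sqrt N$, so $\delta_{-j}^{-1}=O(1/N)$ for all $j>0$.

\subsection{A configuration that breaks interlacing}
\begin{lemma}\label{lem:break}
Let $K\in\Omega$, $k\in\mathcal M$ and $\beta_k\le L$. If $\mathcal F_k$ and \eqref{eq:Qsize} hold, then a gap adjacent to $\lambda_k$ is not regular.
\end{lemma}

\begin{proof}
Put $W=Nw_k$, $h=NQ_1$ and $f(\omega)=-W/\omega+Q_2\omega$. We expand the terms $j\ne\pm k$ of $m$ in geometric series and use \eqref{eq:Qsize} with $r=4$. For $0<|\omega|\le L^6$ this gives
\[m(\lambda_k+\omega/N)=f(\omega)+N^{-1/2}(h+Q_3\omega^2)+O(L^{25}/N).\]
Since $WQ_2\le2L^{-10}$, the equation $f=i$ has two roots $iy_\pm$ with $y_\pm>0$. The derivatives at these roots are real, and
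\[y_-\sim W,\quad f'(iy_-)\sim-1/W,\qquad y_+\sim1/Q_2,\quad f'(iy_+)\sim Q_2.\]
On the disc $|\omega-iy_\pm|\le L^{25}N^{-1/2}$ we have $|f''|\le CL^{30}$, and hence
\[m(\lambda_k+\omega/N)-i=f'(iy_\pm)(\omega-iy_\pm)+N^{-1/2}(h-Q_3y_\pm^2)+O(L^{80}/N).\]
By Rouch\'e's theorem, these two disjoint discs contain zeros
\[\omega_\pm=iy_\pm-N^{-1/2}\,\frac{h-Q_3y_\pm^2}{f'(iy_\pm)}+O(L^{85}/N).\]
We have $|Q_3|y_-^2\le5L^{-24}$ and $|Q_3|y_+^2\ge L^{-14}/2$. So $h-Q_3y_-^2$ has the sign of $Q_3$, while $h-Q_3y_+^2$ has the opposite sign. Both fractions have modulus at least $c\eta^2$, and they dominate the error. Thus $\Re\omega_-$ and $\Re\omega_+$ both have the sign of $Q_3$.

The gaps adjacent to $\lambda_k$ have length at least $L^{-1}N^{-1/2}$. The two zeros $\lambda_k+\omega_\pm/N$ of \eqref{eq:det} therefore have real parts in the same gap.
\end{proof}

\subsection{Probability of the configuration}
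\begin{lemma}\label{lem:many}
With probability at least $1/3$, we have $K\in\Omega$ and there are at least $|\mathcal M|/2$ indices $k\in\mathcal M$ with $\beta_k\le L$ and $\PP_\xi(\mathcal F_k)\ge cL^{-31}N^{-2}$.
\end{lemma}

\begin{proof}
\emph{Choice of indices.} Put $x_j=\sqrt N\lambda_j$ and $t=c_0/\sqrt{\log N}$, with $c_0$ small. By Proposition \ref{prop:gap} and Markov's inequality, with probability at least $1/3$ we have $K\in\Omega$ and at most a tenth of the $k\in\mathcal M$ have $\min_\pm|x_{k\pm1}-x_k|<t$. Fix such a $K$. Since $|x_j|\le3N$, for a large constant $C_0$ at least four fifths of the $k\in\mathcal M$ satisfy
\begin{equation}\label{eq:goodgap}
t\le|x_{k\pm1}-x_k|\le C_0.
\end{equation}
These indices have $\beta_k\le L$.

Let $g(x)=\sum_jw_j/(x_j-x)$ and $H=C_1/t$, with $C_1$ large. Boole's identity (see \cite{AW} for its use in spectral problems) states that $\{x\in\RR:|g(x)|>H\}$ has measure $2\sum_jw_j/H$. Suppose that \eqref{eq:goodgap} holds, $w_k\le1$ and $|Q_1|>2H$. The function $g(x)-w_k/(x_k-x)$ is increasing on $(x_k-t,x_k+t)$ and equals $Q_1+O(1/N)$ at $x_k$. Hence $|g|\ge2H-1-4/t>H$ on one of the intervals $x_k\pm(t/4,t/2)$. These intervals are disjoint for different $k$, so there are at most $8\sum_jw_j/C_1$ such indices.

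Under $\PP_G$, the event $w_k\le1$ has probability above $1/2$ and is independent of $Q_1$. Also $\EE_G\sum_jw_j=N$. So the probabilities $\PP_G(|Q_1|>2H)$ sum to at most $16N/C_1$ over the indices satisfying \eqref{eq:goodgap}. For large $C_1$, at least half of all $k\in\mathcal M$ therefore satisfy both \eqref{eq:goodgap} and $\PP_G(|Q_1|\le2H)\ge1/2$. Fix one of them.

\emph{Gaussian densities.} Under $\PP_G$, the form $Q_1$ is a linear combination of independent exponential variables. The coefficients of $w_{k+1}$ and $w_{k-1}$ are positive and negative respectively, and have modulus at least $1/(2C_0)$. The sum of these two terms has a density whose logarithm is $2C_0$-Lipschitz. Convolution preserves this property, so the density of $Q_1$ has it too. That density is at least $1/(8H)$ somewhere in $[-2H,2H]$. Since $H=O(\sqrt{\log N})$, it is at least $e^{-CH}/(8H)\ge1/L$ throughout $[-1,1]$.

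By \eqref{eq:count}, some $j$ has $L^2\le\delta_j\le2L^2$. With the other weights fixed, the affine map $(w_{k+1},w_j)\mapsto(Q_1,Q_3)$ has Jacobian of modulus
\[\delta_{k+1}^{-1}\delta_j^{-1}(\delta_{k+1}^{-2}-\delta_j^{-2})+O(L^3/N)\ge cL^{-2}.\]
Thus $(Q_1,Q_3)$ has joint density at most $CL^2$, and
\[\PP_G(|NQ_1|\le\eta/4,\ |Q_3|\ge3L^{-4})\ge\frac\eta{2N}(L^{-1}-CL^{-2}).\]
One sign $\varsigma\in\{\pm1\}$ of $Q_3$ accounts for at least half of this probability. Increase $w_{k+\varsigma}$ by the fixed amount, of size $O(1/N)$, that shifts $NQ_1$ by $3\varsigma\eta/2$. This changes $Q_3$ by $O(L^3/N)$ and multiplies the density of the weights by at least $1/2$. Using \eqref{eq:Qsize} and the independence of $w_k$, we find
\[\PP_G\Big(Nw_k,\ \varsigma NQ_1\in[\tfrac54\eta,\tfrac74\eta],\quad 2L^{-4}\le\varsigma Q_3\le L^6\Big)\ge\frac{c\eta^2}{LN^2}.\]

\emph{Return to signs.} Recall that $Nw_k=|\sqrt NV_k^\T\xi|^2/2$. A product of smooth cutoffs gives a function $0\le\Phi\le1$ as in Proposition \ref{prop:local}, such that $\Phi(Y)$ equals $1$ on the last event and vanishes outside $\mathcal F_k$. Hence $\PP_\xi(\mathcal F_k)\ge cL^{-31}N^{-2}-N^{-9/4}$.
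\end{proof}

To finish, fix $K$ as in Lemma \ref{lem:many}. Let $Z$ count the indices supplied by that lemma for which $\mathcal F_k$ occurs. Then $\EE_\xi Z\ge cL^{-31}/N$. For distinct such indices, Proposition \ref{prop:joint} gives
\[\PP_\xi(\mathcal F_k)\le CL^{28}N^{-2},\qquad\PP_\xi(\mathcal F_k\cap\mathcal F_l)\le CL^{32}N^{-3}.\]
So $\EE_\xi Z^2\le CL^{32}/N$, and
\[\PP_\xi(Z>0)\ge\frac{(\EE_\xi Z)^2}{\EE_\xi Z^2}\ge\frac{c}{L^{94}N}.\]
By Lemma \ref{lem:break}, $p_N\ge cN^{-1-94\epsilon}$. Since $\epsilon$ is arbitrary, Part (3) follows.\qed

\section{Anti-concentration of eigenvectors}\label{sec:arith}
\begin{proof}[Proof of Lemma \ref{lem:arith}]
Put $\kappa=N^{1/20}$ and $q=\lceil100A\rceil$. We bound the probability that $\|K\|\le3\sqrt N$ and some frame $V$ violates the conclusion. If $|\theta|\le N^{9/20}$, then $\|V\theta\|_\infty\le1$ and $\|V\theta\|_\pi=|\theta|$. A violation therefore means that $\|V\theta\|_\pi<\kappa$ for some $\theta$ with $N^{9/20}<|\theta|\le N^A$.

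\emph{Blocks.} Write $V_I$ for the submatrix of $V$ with rows in $I$. There is a partition of $\{1,\dots,N\}$ into $q$ blocks $I$ such that
\[\frac N{2q}\le|I|\le\frac{2N}q,\qquad|V_I\theta|^2\ge\frac{|\theta|^2}{2q}\quad\text{for all }\theta.\]
Indeed, assign the indices to blocks independently and uniformly. Then $V_I^\T V_I$ has mean $q^{-1}$ times the identity, and its entries have variance at most $dN^{-9/10}$.

For each block, let $S_I$ be the least number of the form $2^jN^{9/20}$, $j\ge0$, for which some $\theta$ with $S_I\le|\theta|\le2S_I$ has $\|V_I\theta\|_\pi\le\kappa$. Let $S=\max_IS_I\le N^A$, attained at the block $I_*$. There are at most $C^N$ choices of $d$, $\zeta$, the partition and the numbers $S_I$. Fix them. Let $\mathcal V$ be the deterministic set of all $d$-frames with rows of norm at most $N^{-9/20}$ that satisfy the block inequalities and have these values $S_I$.

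\emph{A net.} For a block $I$, round its vector $\theta$ to $\theta'\in\ZZ^d$. This leaves at most $N^C$ choices. The vector $V_I\theta'$ is within $\kappa+1$ of a point of $\pi\ZZ^I$ of norm at most $3S_I$. The number of these points is at most
\[\big(C(1+S_I/\sqrt{|I|})\big)^{|I|}\le(CS_IN^{-9/20})^{|I|}.\]
Given the point, $V_I\theta'/|\theta'|$ lies in a ball of radius $C\kappa/S_I$. We cover this ball by $(CS/S_I)^{|I|}$ balls of radius $\kappa/S$. Complete $\theta'/|\theta'|$ to an orthonormal basis of $\RR^d$. Specifying the images of the other $d-1$ basis vectors to the same precision takes at most $(CS)^{(d-1)|I|}$ choices. Multiplying over the blocks, we obtain a $C\kappa/S$-net of $\mathcal V$ in Hilbert--Schmidt norm, contained in $\mathcal V$, of size at most
\begin{equation}\label{eq:net}
(CN^{-9/20}S^d)^N.
\end{equation}

We may assume $|b|\le\sqrt N$, taking $b=0$ if $\zeta=0$. Also $\Lambda=V^\T KV-V^\T\zeta b^\T$ has norm at most $4\sqrt N$. Round $\Lambda$ and $b$ to a grid of mesh $1/S$, which leaves $N^C$ choices. For the rounded values and some $V'$ in the net,
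\begin{equation}\label{eq:approx}
\|KV'-V'\Lambda'-\zeta b'^\T\|_{HS}\le C\sqrt N\kappa/S.
\end{equation}

\emph{The probability for one net point.} Fix $V',\Lambda',b'$, and condition on the entries of $K$ with both indices outside $I_*$. The rows $Y_a$, $a\notin I_*$, of the matrix in \eqref{eq:approx} are then independent. Each is a translate of $(V'_{I_*})^\T X$ for a uniform sign vector $X$.

By \eqref{eq:cos}, the characteristic function of $Y_a$ has modulus at most $e^{-|\theta|^2/(4q)}$ for $|\theta|\le N^{9/20}$. By the minimality of $S_{I_*}$, it has modulus at most $e^{-\kappa^2/2}$ for $N^{9/20}<|\theta|\le S$. Esseen's inequality gives $\PP(|Y_a|\le r)\le Cr^d$ for $r\ge1/S$. Consequently,
\[\EE e^{-|Y_a|^2S^2/\kappa^2}\le C(\kappa/S)^d.\]
By independence and Markov's inequality, \eqref{eq:approx} has probability at most $C^N(\kappa/S)^{d(1-2/q)N}$. With \eqref{eq:net}, the union over all choices has probability at most
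\[(CN^{-9/20}\kappa^4N^{8A/q})^N\le(CN^{-17/100})^N.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Fix $A$. Apply Lemma \ref{lem:arith} with $\zeta=0$ to the frames of eigenvectors, and use \eqref{eq:cos} and Esseen's inequality. W.o.p., for all $r\ge N^{-A}$,
\begin{equation}\label{eq:fine}
\PP_\xi(|\langle u,\xi\rangle|\le r)\le
\begin{cases}Cr^2&\text{for unit eigenvectors $u$ with non-zero eigenvalue},\\ Cr&\text{for real unit null vectors }u.\end{cases}
\end{equation}

Let $M^{(a)}$ be $M$ with row and column $a$ removed. Let $X_a$ be column $a$ of $K$ without its diagonal entry. It is a uniform sign vector independent of $M^{(a)}$. Suppose that $Mv=\lambda v$ and $M^{(a)}u=\mu u$ for unit vectors $v,u$. Pairing the rows other than $a$ of the first equation with $u$ gives
\begin{equation}\label{eq:minor}
|v(a)|\,|\langle u,X_a\rangle|\le|\lambda-\mu|.
\end{equation}

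Choose an orthonormal eigenbasis of each minor, depending only on that minor and real on its kernel. If $\lambda$ is a multiple eigenvalue of $M$, it is an eigenvalue of every minor, by Cauchy interlacing. Taking $a$ with $v(a)\ne0$ in \eqref{eq:minor}, we see that $X_a$ is orthogonal to a basis vector of $M^{(a)}$. By \eqref{eq:fine} for the minors, this has probability $O(N^{2-A})$. Since $A$ is arbitrary, the spectrum is simple w.o.p. Then \eqref{eq:fine} also shows that all $w_j>0$ w.o.p.

For the gap bound, each minor has an eigenvalue in $[\lambda_k,\lambda_{k+1}]$ whose index is deterministic and positive. This eigenvalue is non-zero w.o.p. Let $u_a$ be its eigenvector and $g_a=\langle u_a,X_a\rangle$. If $\sqrt N(\lambda_{k+1}-\lambda_k)\le t$, then \eqref{eq:minor} gives
\[1=\sum_a|v_k(a)|^2\le\frac1N\sum_a\min(N,t^2/|g_a|^2).\]
By \eqref{eq:fine}, and up to a negligible error, the right side has expectation at most
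\[\int_0^N\min(1,Ct^2/y)\,\mathrm dy\le Ct^2\log N.\]
Markov's inequality completes the proof.
\end{proof}

\section{Proofs of Propositions \ref{prop:joint} and \ref{prop:local}}\label{sec:quad}
\subsection{Decay of the characteristic function}
\begin{lemma}\label{lem:decay}
Let $K\in\Omega$ and $L^2\le k\le n-L^2$. Put $R=L^2\ell_kR_1$ and $B=L^6\ell_k\beta_k$. Assume one of the following:
\begin{enumerate}
\item[(a)] $L^5B\le|\tau|\le N/(L^5B)$;
\item[(b)] $k\in\mathcal M$, $\beta_k\le L$ and $L^{13}\le|\tau|\le N^2$.
\end{enumerate}
Let $t=\min(|\tau|,\sqrt N)$, and let $R'$ be real symmetric with entries of modulus at most $t/(L^4N)$. Then
\[\phi=\EE_\xi\exp\big(i\xi^\T(\tau R+R')\xi+i\langle x,\xi\rangle\big)\]
is negligible, uniformly in these data and in $x\in\RR^N$.
\end{lemma}

\begin{proof}
By \eqref{eq:entries}, the entries of $R$ are at most $B/N$ in modulus. Fix $d$, and let $U$ be the frame of the $d$ neighbors of $k$. For a neighbor $j$, both $\delta_j$ and $\delta_{-j}$ are negative. By \eqref{eq:nbr}, the eigenvalue of $R$ on $v_{\pm j}$ therefore has modulus at least $1$. Thus $|Ry|\ge|U^\T y|$ for all $y\in\RR^N$.

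In case (b) we have $B\le L^8$, so $t\ge L^5B$ in both cases. Put $p=L^5/t^2\in[L^5/N,1]$. Let $J$ contain each coordinate independently with probability $p$. Obtain $\xi'$ from $\xi$ by resampling the coordinates in $J$. Then $\zeta=(\xi-\xi')/2$ has the law used in \eqref{eq:ball}. Apply Cauchy--Schwarz in $(J,\xi_{J^c})$, and then average over $\xi_{J^c}$. This gives
\begin{equation}\label{eq:decouple}
|\phi|^2\le\EE\prod_{a\notin J}\big|\cos\big(4(\tau R\zeta+R'\zeta)_a\big)\big|.
\end{equation}
With probability $1-O(L^{-2d})$,
\begin{equation}\label{eq:zeta}
|J|\le2pN,\qquad\|R\zeta\|_\infty\le LB\sqrt{p/N},\qquad|R'\zeta|\le1,\qquad|U^\T\zeta|\ge\sqrt p/L.
\end{equation}
The first bound is Chernoff's inequality. The next two follow from Hoeffding's inequality in each coordinate, conditionally on $J$. The last is \eqref{eq:ball}. Since $d$ is arbitrary, by \eqref{eq:cos} and \eqref{eq:decouple} it suffices to show that, on \eqref{eq:zeta} and outside a negligible event,
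\begin{equation}\label{eq:goal}
\|4\tau(R\zeta)_{J^c}\|_\pi\ge L.
\end{equation}

\emph{Case (a).} Here
\[|\tau|\,\|R\zeta\|_\infty\le L^{7/2}B\max(N^{-1/2},|\tau|/N)\le L^{-3/2},\]
so the nearest lattice point is $0$. The coordinates in $J$ contribute at most $2p^2L^2B^2\le2pL^{-3}$ to $|R\zeta|^2$, whereas $|R\zeta|^2\ge pL^{-2}$. The square of the left side of \eqref{eq:goal} is thus at least $\tau^2pL^{-2}\ge L^3$.

\emph{Case (b).} By case (a) we may assume $|\tau|\ge N/L^{13}$, so that $p=L^5/N$. Put $y=R\zeta$. The computation behind \eqref{eq:entries} bounds the entries of $KR$ by $3B/\sqrt N$. Hence $\|Ky\|_\infty\le3LB\sqrt p$ w.o.p. The neighbors have $\lambda_j\ge c\sqrt N$, so $|Ky|\ge c\sqrt{Np}/L$.

The vectors $y$ and $Ky$ are orthogonal to each other and to the columns of $V_k$. Thus
\[V=\big(V_k,\ y/|y|,\ Ky/|Ky|\big)\]
is a $4$-frame, with rows of norm at most $CL^2BN^{-1/2}\le N^{-9/20}$. For $j\ne\pm k$, the eigenvalue of $R_1$ on $v_j$ is $\lambda_kN^{-1/2}/(\lambda_j^2-\lambda_k^2)$. Since $K^2=-M^2$, it follows that
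\[K^2y=-\lambda_k^2y-L^2\ell_k\lambda_kN^{-1/2}(\zeta-V_kV_k^\T\zeta).\]
So $KV=V\Lambda+\zeta b^\T$ for some $\Lambda$, with $|b|\le CL^2/|Ky|\le L$ and $|\zeta|^2\le2L^5$. Also $4\tau y=V\theta$ with $N^{1/20}\le|\theta|\le N^3$. Lemma \ref{lem:arith} gives $\|4\tau y\|_\pi^2\ge N^{1/10}$. Deleting the coordinates in $J$ lowers this by at most $C|J|\le CL^5$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
Let $V$ be the frame formed by the $V_j$, $j\in\mathcal S$, and put $r=L^2N^{-1/2}$. With $R$ and $B$ as in Lemma \ref{lem:decay}, define a positive measure on $\RR$ by
\[\nu(E)=\EE_\xi\big[e^{-|V^\T\xi|^2/r^2};\ \xi^\T R\xi\in E\big].\]
Summing \eqref{eq:ball} over dyadic shells shows that its mass is at most $Cr^{2|\mathcal S|}$. The probability to be estimated is at most $e\,\nu([-h,h])$, where $h=L^5B/N$. This gives the bound with $1$ in place of the minimum.

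The weight $e^{-|V^\T\xi|^2/r^2}$ is an average of characters $e^{i\langle x,\xi\rangle}$. So $\hat\nu(\tau)$ is negligible for $L^5B\le|\tau|\le1/h$, by Lemma \ref{lem:decay}(a). For $|\tau|\le L^5B$ we bound $|\hat\nu|$ by the mass. Esseen's inequality gives
\[\nu([-h,h])\le Ch\,L^5B\,r^{2|\mathcal S|}=C\Big(\frac{L^4}N\Big)^{|\mathcal S|}\frac{L^{22}\ell_k^2\beta_k^2}N.\qedhere\]
\end{proof}

\subsection{Comparison with a Gaussian vector}
We need Lindeberg's replacement estimate in the following form. Let $Z$ be a vector of a fixed number of linear and quadratic forms in at most $2N$ variables. Assume that the linear forms have coefficients $O(L^7N^{-1/2})$ and the quadratic forms have coefficients $O(L^7/N)$. If the derivatives of $F$ of orders one to three are bounded by $\Gamma$, then
\begin{equation}\label{eq:lind}
|\EE_\xi F(Z)-\EE_GF(Z)|\le C\Gamma L^{21}N^{-1/2}.
\end{equation}
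To see this, replace one variable at a time and expand to second order in it. The first derivative of each form in that variable is $O(L^7N^{-1/2})$ in every moment norm, and the second is $O(L^7/N)$. Each replacement thus costs $O(\Gamma L^{21}N^{-3/2})$.

\begin{proof}[Proof of Proposition \ref{prop:local}]
Let $r=2$ if $k=0$ and $r=3$ otherwise. Define
\[\phi(\theta,\tau,\sigma)=\EE_\xi\exp\big(i\langle\theta,V_k^\T\xi\rangle+i\tau Q_1+i\sigma Q_r\big),\]
where the variable $\tau$ is omitted if $k=0$. Let $\phi_G$ be its Gaussian version.

We have $|\hat\Phi(\omega)|\le C_mL^{80}(1+|\omega|/L^{20})^{-m}$ for every $m$. Frequencies $|\omega|>L^{21}$ therefore contribute negligibly to Fourier inversion. After rescaling, the difference to be estimated is at most a negligible term plus
\begin{equation}\label{eq:fourier}
\frac{CL^{80}}\Theta\int_{|\theta|\le L^{21}\sqrt N,\ |\tau|\le L^{21}N,\ |\sigma|\le L^{21}}|\phi-\phi_G|.
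\end{equation}
On this domain the entries of $\sigma R_r$ are at most $L^{28}/N$ in modulus. We split it into three regions.

\emph{The region $|\tau|\ge L^{35}$.} Apply Lemma \ref{lem:decay}(b) with frequency $\tau/(L^2\ell_k)$, whose modulus is at least $L^{32}$, and with $R'=\sigma R_3$. It shows that $\phi$ is negligible. For any fixed number $d$ of neighbors $j$, the coefficient of $w_j$ in $\tau Q_1+\sigma Q_3$ has modulus at least $c|\tau|/L-2L^{24}\ge L$. Hence $|\phi_G|\le L^{-d}$, so $\phi_G$ is negligible too.

\emph{The region $|\tau|<L^{35}$, $|\theta|\ge L^{50}$.} Here $|\phi_G|\le e^{-|\theta|^2/2}$. The entries of $R''=\tau R_1+\sigma R_r$ are at most $2L^{40}/N$ in modulus. By Lemma \ref{lem:arith}, the vector $x=V_k\theta$ has $\|x\|_\pi\ge L^{50}$. Let $J$ consist of the $\lceil L^{-90}N\rceil$ coordinates of $x$ farthest from $\pi\ZZ$. Then $\|x_J\|_\pi\ge L^5$.

Given $\xi_{J^c}$, the phase is a constant plus $\langle x_J+y,\xi_J\rangle+q(\xi_J)$, where
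\[y=2R''_{J,J^c}\xi_{J^c},\qquad q(\xi_J)=\sum_{a,b\in J,\ a\ne b}R''_{ab}\xi_a\xi_b.\]
W.o.p., $|y|\le L^{41}\sqrt{|J|/N}\le1$. Also $\|q\|_{L^2}\le CL^{40}|J|/N\le1/L$. By hypercontractivity, replacing $e^{iq}$ by its Taylor polynomial of order $m-1$ costs at most $C_mL^{-m}$.

That polynomial is a sum of $O(N^{2m})$ monomials of degree at most $2m$, with bounded coefficients. Multiply one of them by $e^{i\langle x_J+y,\xi_J\rangle}$ and average over the variables that do not occur in it. By \eqref{eq:cos}, the result has modulus at most $C_me^{-(L^5-1)^2/2}$. Since $m$ is arbitrary, $\phi$ is negligible.

\emph{The remaining region.} Its volume is at most $CL^{200}$. On it, \eqref{eq:lind} gives $|\phi-\phi_G|\le CL^{171}N^{-1/2}$.

In total, \eqref{eq:fourier} is $O(L^{451}N^{-1/2}/\Theta)$. This is $o(N^{-1/4}/\Theta)$, since $\epsilon\le10^{-4}$.
\end{proof}

\section{Proof of Lemma \ref{lem:chi}}\label{sec:chi}
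We add two players to the tournament. The exchangeability of the coordinates of the new null vector then gives a recursion for the moments of $T_N$.

\emph{The null vector.} Let $X_1,X_2$ be uniform sign vectors and $e$ a uniform sign, independent of each other and of $K$. Then
\[\widehat K=\begin{pmatrix}0&e&-X_1^\T\\-e&0&-X_2^\T\\X_1&X_2&K\end{pmatrix}\]
is our model in size $N+2$. W.o.p.\ its kernel is a line. Let $x$ be a real vector of length $\sqrt N$ on this line, and put $x=0$ in the exceptional case. The squares $x_a^2$ are exchangeable and at most $N$. By Proposition \ref{prop:sc}, they are at most $N^{\delta}$ w.o.p., for every $\delta>0$. The same two bounds hold for $T_N$, by \eqref{eq:Qsize}. From $\sum_ax_a^2=N$ we get, for each integer $p\ge0$,
\begin{equation}\label{eq:exch}
\EE\,x_1^{2p}x_2^2=\EE\,x_1^{2p}+o(1).
\end{equation}

Let $K\in\Omega$ with $\beta_0\le L$. By \eqref{eq:beta}, this has probability $1-O(1/L)$. Put
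\[g_i=\langle v_0,X_i\rangle,\qquad y=g_2X_1-g_1X_2,\qquad h=X_1^\T K^+X_2.\]
The vector $y$ is orthogonal to $v_0$, and $K^+$ is anti-symmetric. Direct multiplication shows that
\[\big(g_2,\ -g_1,\ -K^+y-(h+e)v_0\big)\]
lies in the kernel of $\widehat K$. This vector is non-zero w.o.p., and then
\begin{equation}\label{eq:x}
(x_1^2,x_2^2)=\frac{(g_2^2,g_1^2)}{\Sigma+(g_1^2+g_2^2+2eh+1)/N},\qquad\Sigma=\frac{|K^+y|^2+h^2}N.
\end{equation}

\emph{Gaussian columns.} Suppose for the moment that $X_1,X_2$ are standard Gaussian. Put $\rho=(g_1^2+g_2^2)^{1/2}$. Let $X'$ and $X''$ be the projections onto $v_0^\perp$ of $y/\rho$ and $(g_1X_1+g_2X_2)/\rho$. Given $K,g_1,g_2$, they are independent standard Gaussian vectors in $v_0^\perp$. By anti-symmetry, $h=X'^\T K^+X''$. Thus $h=|K^+X'|\,g_3$, where $g_3$ is standard Gaussian and independent of $K,g_1,g_2,X'$. Therefore
\[\Sigma=\frac{|K^+X'|^2}N(g_1^2+g_2^2+g_3^2).\]
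It follows that w.o.p.
\[(g_2^2,g_1^2)/\Sigma=T_N\,(\omega_1^2,\omega_2^2),\]
where $T_N$ is formed from $X'$, and $\omega$ is uniform on the unit sphere of $\RR^3$ and independent of $T_N$.

\emph{Comparison.} The quantity $\Sigma$ is a fixed polynomial in the six forms
\[g_1,\quad g_2,\quad h/\sqrt N,\quad\langle K^+X_i,K^+X_j\rangle/N\quad(1\le i\le j\le2).\]
By Proposition \ref{prop:sc} and \eqref{eq:entries}, they satisfy the hypotheses of \eqref{eq:lind}. Apply \eqref{eq:lind} to indicators of sets mollified at scale $cN^{-1/10}$. This shows that the Prokhorov distance between their joint laws for signs and for Gaussians is less than $N^{-1/10}$. By Strassen's theorem, given $K$ the two versions can be coupled to differ by at most $N^{-1/10}$, outside an event of probability $N^{-1/10}$.

In the Gaussian version, all six forms have modulus at most $L^7$ w.o.p. Also $\Sigma\ge L^{-7}$ with probability $1-O(L^{-3})$, by \eqref{eq:Qsize}. So \eqref{eq:x} gives
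\[|x_i^2-T_N\omega_i^2|\le N^{-1/20},\qquad i=1,2,\]
outside an event of probability $O(1/L)$. We now use the bounds $x_i^2,T_N\le N^\delta$ with $\delta$ sufficiently small in terms of $\epsilon$ and the order of the moment. They show that each fixed joint moment of $(x_1^2,x_2^2)$ differs by $o(1)$ from that of $T_N(\omega_1^2,\omega_2^2)$.

Since $\omega_1$ is uniform on $[-1,1]$,
\[\EE\,\omega_1^{2p}=\frac1{2p+1},\qquad\EE\,\omega_1^{2p}\omega_2^2=\frac1{(2p+1)(2p+3)}.\]
Equation \eqref{eq:exch} thus becomes
\[\EE\,T_N^{p+1}=(2p+3)\,\EE\,T_N^p+o(1).\]
By induction, $\EE T_N^p\to3\cdot5\cdots(2p+1)$. These are the moments of the $\chi^2$ law with three degrees of freedom, and they determine it. The square root of such a variable has mean $2\sqrt{2/\pi}$, and uniform integrability gives the last assertion.\qed

\end{document}
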